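# Exact Smoothing Thresholds for Estimating All φ-Divergences on Data-Dependent Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silva and Narayanan (2010) estimate the information divergence on a partition with at least $k_n$ reference points per cell, after mixing the two empirical measures with a weight $a_n$. They suggest extending the construction to Csiszár's φ-divergences. We determine how far this extension goes, for distributions $P\ll Q$ with densities in $\mathbb R^d$, $a_n\to0$ and $n^\delta\le k_n\le n^{1-\delta}$. On Gessaman's partition and on balanced median trees, the estimate is consistent in probability for every φ and every such pair if and only if $\liminf k_na_n^2/\log(n/k_n)>2$. For $d\ge2$, it is strongly consistent for every φ on all hyperplane trees with shrinking cells if and only if $\liminf a_nk_n/\sqrt{n\log n}>0$. We also find the exact growth-function condition for general schemes with shrinking cells. These lower bounds use a specially constructed φ. For the χ²-divergence alone, some hyperplane trees fail when $k_n=o(\sqrt n)$, whatever the smoothing.

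*Key words:* φ-divergence estimation, data-dependent partitions, Barron smoothing, statistically equivalent blocks, tree-structured partitions, necessary conditions.

## 1. Introduction

Let $P\ll Q$ be probability measures with densities in $\mathbb R^d$, and let $f=dP/dQ$. For a convex function φ with $\phi(1)=0$, the φ-divergence (Csiszár, 1967) is
$$D_\phi(P\|Q)=\int\phi(f)\,dQ.$$
The choice $t\log t$ gives the Kullback-Leibler (KL) divergence, and $(t-1)^2$ gives the χ²-divergence. The problem is to estimate $D_\phi$ from two independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, with empirical measures $P_n$ and $Q_n$.

For the KL divergence, Wang et al. (2005) used intervals of equal $Q_n$-mass. Silva and Narayanan (2010), building on Lugosi and Nobel (1996), allowed general partitions with at least $k_n$ of the $Y_i$ per cell. They replaced $P_n$ by $(1-a_n)P_n+a_nQ_n$, following Barron et al. (1992), and gave sufficient conditions for strong consistency. In their final remarks they propose the extension to general φ.

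The results we know for general φ concern other problems or assume regularity. Berlinet et al. (1998) use φ-divergences as losses for Barron's density estimate, with a known reference measure. Luo and Mehrotra (2018) study the unsmoothed estimate on statistically equivalent rectangles, assuming Lipschitz densities, a tail condition and bounded $f$. Stein and de Frutos (2026) approximate univariate and sliced φ-divergences from below by rank histograms, and prove convergence for a continuous density ratio.

In this work we assume no regularity of φ or of the densities, and ask which designs $(k_n,a_n)$ work. The smoothing then has a precise function. It pulls the estimated likelihood ratio of each cell towards one, and this pull has to exceed the largest relative error in the $Q_n$-mass of a cell. That error depends on the geometry of the cells.

In the parametrization of Silva and Narayanan, $k_n\approx n^{(1+l)/2}$ and $a_n\approx n^{-p}$, our conditions for strong consistency are as follows, for $-1<l<1$ and $p,\tau>0$.

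| Partitions with shrinking cells | Their sufficient condition (KL) | Exact condition (all φ) |
|---|---|---|
| All schemes with log-growth function $o(n^\tau)$ | $\tau\le l-2p$ | $\tau\le(1+l)/2-2p$ |
| Gessaman's partition, median trees | $p<(3l-1)/4$ | $p<(1+l)/4$ |
| All hyperplane trees, $d\ge2$ | $p<(3l-1)/4$ | $p<l/2$ |

In the first and last rows, necessity means that some scheme in the class fails. The parameter region of Silva and Narayanan is described by two constraints, $p<l/2$ and $1+4p<3l$. The second can be dropped, even when all φ-divergences are estimated at once. The first is then the exact limit of their theorem on general trees.

Sections 2 to 4 contain the tools. Section 5 treats general schemes, Section 6 statistically equivalent blocks, and Section 7 hyperplane trees and the χ²-divergence. The longer arguments are in the appendices.

## 2. Preliminaries

### 2.1. Divergences

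Let Φ be the set of convex functions $\phi:(0,\infty)\to\mathbb R$ with $\phi(1)=0$, extended by $\phi(0)=\phi(0+)\le\infty$. Adding a multiple of $t-1$ changes no divergence, so we take $\phi\ge0$. Throughout, $P\ll Q\ll\lambda$, where λ is Lebesgue measure. The value $D_\phi=\infty$ is allowed.

### 2.2. Partition Schemes

A *scheme* Π assigns to $Y_1,\dots,Y_n$ a finite Borel partition $\pi_n$ of $\mathbb R^d$. The usual measurability conventions apply. Let $\mathcal A_n$ be the family of possible values of $\pi_n$, and $\mathcal M(\mathcal A_n)$ its largest number of cells. The *growth function* $\Delta_n^*(\mathcal A_n)$ is the largest number of partitions that $\mathcal A_n$ induces on $n$ points.

The scheme has *critical mass* $k_n$ if almost surely, for large $n$, each cell contains at least $k_n$ of the $Y_i$. It *shrinks under* $Q$ if, for every $\gamma>0$,
$$Q\Big(\bigcup\{A\in\pi_n:\operatorname{diam}A>\gamma\}\Big)\to0\quad\text{almost surely.}\tag{1}$$

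### 2.3. Concentration Inequalities

Let $S_n(\mathcal C)$ denote the shatter coefficient of a class of sets $\mathcal C$.

**LEMMA 1.** *For every $t>0$,*
$$\mathbb P\Big(\sup_{C\in\mathcal C}\big|\sqrt{Q_n(C)}-\sqrt{Q(C)}\big|>t\Big)\le8S_{2n}(\mathcal C)e^{-nt^2/4}.$$

This follows from the relative Vapnik-Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). They state that each of $\sup(Q-Q_n)/\sqrt Q$ and $\sup(Q_n-Q)/\sqrt{Q_n}$ exceeds $t$ with probability at most $4S_{2n}(\mathcal C)e^{-nt^2/4}$.

Let $\mathcal C_F$ consist of the intersections of at most $F$ open or closed halfspaces. Then $S_{2n}(\mathcal C_F)\le(2n+1)^{(d+1)F}$. Summing over $F$ and using the Borel-Cantelli lemma, we have almost surely, for large $n$,
$$\big|\sqrt{nQ_n(C)}-\sqrt{nQ(C)}\big|\le2\sqrt{(d+5)F\log n}\qquad\text{for all }F\ge1,\ C\in\mathcal C_F.\tag{2}$$

We also need two classical binomial estimates.

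**LEMMA 2.** *Let $B$ be binomial$(\nu,w)$, with mean $\mu=\nu w$.*

*(i) $\mathbb P(|\sqrt B-\sqrt\mu|\ge t)\le2e^{-t^2}$ for $t>0$.*

*(ii) If $w\to0$, $0<y\to0$ and $\mu y^2\to\infty$, then $\log\mathbb P(B\le(1-y)\mu)=-(1+o(1))\mu y^2/2$.*

*Proof:* Part (i) is Chernoff's bound combined with $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. Chernoff's bound also gives the upper estimate in (ii). By Stirling's formula, each integer within $\sqrt\mu$ below $(1-y)\mu$ has probability at least $c\mu^{-1/2}e^{-(1+o(1))\mu y^2/2}$. Summing these gives the lower estimate. □

## 3. The Data-Driven Estimator

In all that follows, $k_n$ is an integer and, for some $\delta>0$ and all large $n$,
$$n^\delta\le k_n\le n^{1-\delta},\qquad 0\le a_n\le1,\qquad a_n\to0.\tag{3}$$
All schemes have critical mass $k_n$. In proofs we write $k$ and $a$ for $k_n$ and $a_n$. Put $P_n^*=(1-a_n)P_n+a_nQ_n$ and
$$r_A=\frac{P(A)}{Q(A)},\qquad\hat r_A=\frac{P_n^*(A)}{Q_n(A)},\qquad\hat D_{\phi,n}=\sum_{A\in\pi_n}Q_n(A)\,\phi(\hat r_A),$$
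with $0/0=0$. For $\phi(t)=t\log t$ this is the estimate of Silva and Narayanan (2010).

**Definition 1.** The estimate is *Φ-consistent at* $Q$ if, for every $P\ll Q$, almost surely $\hat D_{\phi,n}\to D_\phi(P\|Q)$ for all $\phi\in\Phi$. It is *Φ-consistent from below* if in addition, for $P\ne Q$, there is almost surely an $n_0$ such that
$$\hat D_{\phi,n}\le D_\phi(P\|Q)\qquad\text{for all }n\ge n_0\text{ and all }\phi\in\Phi.$$

The last property says that the estimated experiment $(P_n^*,Q_n)$ on $\pi_n$ is eventually dominated by $(P,Q)$ in the sense of Blackwell (1953). From then on it never overstates how well $P$ can be tested against $Q$, at any level.

**Definition 2.** The estimate *breaks down at* $Q$ if there are $P\ll Q$, $\phi\in\Phi$ and nonrandom $n_j\to\infty$ such that $f$ has finite moments of all positive orders, $D_\phi(P\|Q)<\infty$, and $\hat D_{\phi,n_j}\to\infty$ almost surely.

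Breakdown excludes even consistency in probability.

The partition is independent of the $X_i$ and has at most $n$ cells. By Lemma 2(i), almost surely for large $n$,
$$\big|\sqrt{P_n(A)/Q_n(A)}-\sqrt{P(A)/Q_n(A)}\big|\le\sqrt{3\log n/k_n}\qquad\text{for all }A\in\pi_n.\tag{4}$$

## 4. Approximation Error Analysis

The first lemma reduces consistency to a bound on individual cells. Its first step is the usual argument for asymptotically sufficient partitions (see Vajda, 2002).

**LEMMA 3.** *Let Π shrink under $Q$. Outside a null set that does not depend on φ, the following holds along any subsequence. If $\max_A|Q(A)/Q_n(A)-1|\to0$ and, for some constant $C$ and all large $n$,*
$$\phi(\hat r_A)\le C(1+\phi(r_A))\qquad\text{for all }A\in\pi_n,\tag{5}$$
*then $\hat D_{\phi,n}\to D_\phi(P\|Q)$.*

*Proof:* Fix a sample path satisfying (4), and (1) for all γ. Let $E_n$ denote conditional expectation under $Q$ given $\pi_n$. By (1), $E_ng\to g$ in $L_1(Q)$ when $g$ is continuous with compact support. Such functions are dense and $E_n$ is a contraction, so $E_nf\to f$ in $L_1(Q)$.

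Let $\hat f_n$ and $w_n$ equal $\hat r_A$ and $Q_n(A)/Q(A)$ on $A$. Then $w_n\to1$ uniformly, and (4) gives $\hat f_n\to f$ in $Q$-measure. Since $\hat D_{\phi,n}=\int w_n\phi(\hat f_n)\,dQ$, Fatou's lemma settles the case $D_\phi=\infty$. Otherwise (5) and Jensen's inequality give $\phi(\hat f_n)\le C(1+E_n\phi(f))$. The right side is uniformly integrable, so the integrals converge. □

**LEMMA 4.** *Let $z_n\to\infty$, with $z_n=\infty$ allowed. Suppose that the cells of $\pi_n$ in $\{x(1)<z_n\}$ are the leaves of an axis-parallel binary tree with that set as its root. Suppose that each child holds at least a quarter of its parent's sample points, and that each root-to-leaf path cuts each coordinate at least $g_n$ times, where $g_n\to\infty$. Then Π shrinks under every $Q\ll\lambda$.*

*Proof:* Fix a hyperplane $\{x(i)=z\}$. When a node is cut in coordinate $i$, at most one child meets both open sides of this hyperplane, and that child holds at most $3/4$ of the node's points. By induction, the leaves meeting both sides have total $Q_n$-mass at most $(3/4)^{g_n}$. By (2) with $F=2d$, their $Q$-mass is eventually at most twice this.

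Apply this to the finitely many hyperplanes of a grid that divides a large cube into cubes of diameter at most γ. A leaf crossed by none of them has diameter at most γ or misses the interior of the large cube. Since $Q(x(1)\ge z_n)\to0$ and the cube is arbitrary, (1) follows. □

## 5. The Main Result

**THEOREM 1.** *Assume (3), and let $c_n\ge n^\delta$.*

*(a) If $\liminf k_na_n^2/c_n>0$, then every scheme with $\log\Delta_n^*(\mathcal A_n)=o(c_n)$ gives an estimate that is Φ-consistent from below at each $Q$ under which the scheme shrinks.*

*(b) If $\liminf k_na_n^2/c_n=0$, there is a scheme with $\mathcal M(\mathcal A_n)+\log\Delta_n^*(\mathcal A_n)=o(c_n)$ that shrinks under every $Q\ll\lambda$, and whose estimate breaks down at some $Q$ with a bounded density.*

The two halves rest on the next two lemmas, which also serve in the later sections.

**LEMMA 5.** *Let Π shrink under $Q$, and let $\log n=O(k_na_n^2)$. For constants $0<\theta<1$ and $K<\infty$, consider the event*
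$$1-Ka_n\le\frac{Q(A)}{Q_n(A)}\le1+\theta a_n\qquad\text{for all }A\in\pi_n.\tag{6}$$

*(i) If almost surely (6) holds for large $n$, the estimate is Φ-consistent at $Q$.*

*(ii) If the probability of (6) tends to one, then $\hat D_{\phi,n}\to D_\phi(P\|Q)$ in probability for all $P\ll Q$ and $\phi\in\Phi$.*

*(iii) If $\log n=o(k_na_n^2)$ and almost surely $\max_A|Q(A)/Q_n(A)-1|=o(a_n)$, the estimate is Φ-consistent from below at $Q$.*

*Proof:* Enlarge $K$ so that the right side of (4) is at most $Ka$, and take $n$ so large that $Ka\le1$. We claim that, for a constant $R=R(\theta,K)>1$, (4) and (6) imply
$$\min(r_A,1/R)\le\hat r_A\le\max(r_A,R).\tag{7}$$

Write $s=P_n(A)/Q_n(A)$, so that $\hat r_A=(1-a)s+a$. For $v=\max(r_A,R)$ we have $\sqrt s\le\sqrt{(1+\theta a)v}+Ka$. Hence
$$\hat r_A\le v-a\big[(1-\theta)v-3K\sqrt v-K^2-1\big],$$
which is at most $v$ if $R$ is large. For $v=\min(r_A,1/R)$ we have $s\ge(1-Ka)v-2Ka\sqrt v$. Hence
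$$\hat r_A\ge v+a\big[1-(K+1)v-2K\sqrt v\big],$$
which is at least $v$ if $R$ is large. This proves (7).

By convexity, $\phi(\hat r_A)\le\phi(r_A)+\phi(R)+\phi(1/R)$, and Lemma 3 gives (i). For (ii), every subsequence has a further subsequence along which (6) eventually holds almost surely. Part (iii) is proved in Appendix A. □

Conversely, a tiny violation of (7) in a single cell is fatal if it recurs at higher and higher levels.

**LEMMA 6.** *Let $n_0=2$ and $n_j\ge2n_{j-1}$. Let $G_1,G_2,\dots$ be disjoint sets with $Q(G_j)\le n_{j-1}^{-4}$. Define $P$ by taking $f=j+1$ on $G_j$ and $f$ constant elsewhere. Suppose that for each $j$, with probability at least $1-2^{-j}$, some cell $A\in\pi_{n_j}$ has $\hat r_A\ge j+1+1/n_j$. Then the estimate breaks down at $Q$.*

*Proof:* Since $Q(G_j)\le16^{-j}$, the normalizing constant lies in $(0,1]$ and $f$ has all moments. Put
$$\phi(t)=\sum_{j\ge1}n_j^3\,(t-j-1)_+.$$
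Then $\phi(j+1)\le j^2n_{j-1}^3$, so $D_\phi(P\|Q)\le\sum_j j^2/n_{j-1}<\infty$. The cell in the hypothesis has $Q_{n_j}(A)\ge1/n_j$, so it contributes at least $n_j$ to $\hat D_{\phi,n_j}$. The Borel-Cantelli lemma completes the proof. □

*Proof of Theorem 1:* Let $\mathcal C$ be the class of all cells of members of $\mathcal A_n$. Then $S_n(\mathcal C)\le(n+1)\Delta_n^*(\mathcal A_n)$ and $S_{2n}\le S_n^2$, so $\log S_{2n}(\mathcal C)=o(c_n)$. Lemma 1 with $nt^2=4\log S_{2n}(\mathcal C)+8\log n$ gives, almost surely,
$$\max_A\big|\sqrt{Q(A)/Q_n(A)}-1\big|=o\big(\sqrt{c_n/k}\big)=o(a).$$
Also $\log n=o(ka^2)$, so Lemma 5(iii) proves (a). Part (b) is proved in Appendix C. □

## 6. Statistically Equivalent Data-Dependent Partitions

### 6.1. Block Schemes

**Definition 3.** A *block scheme with ratio* $\rho\ge1$ is given by axis-parallel binary trees with the following properties for large $n$.

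1. The tree, the coordinate cut at each node, and the number $N_t$ of sample points in the cell $U_t$ of each node $t$ are nonrandom. Each cut passes through a sample point, which goes to the lower child.
2. Each child holds at least a quarter of its parent's points. Each root-to-leaf path cuts each coordinate at least $c\log n$ times, for a constant $c>0$.
3. Each leaf holds between $k_n$ and $(\rho+o(1))k_n$ points, except that one leaf may hold up to $2k_n$.

The partition of Gessaman (1970) divides each coordinate in turn into $\lfloor(n/k_n)^{1/d}\rfloor$ slices, with counts as equal as possible. Performing each division by repeated halving shows that it is a block scheme with $\rho=1$. The same holds for the $k_n$-spacings of the line, and for the balanced median tree of height $h_n$ with cyclic coordinates and $k_n=\lfloor n2^{-h_n}\rfloor$. The stopped median tree of Silva and Narayanan (2010, Section 8.3) has between $k_n+1$ and $2k_n+1$ points per leaf, so it has $\rho=2$.

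### 6.2. The Threshold

**THEOREM 2.** *Assume (3). Consider a block scheme with ratio ρ, and put*
$$\xi=\liminf_{n\to\infty}\frac{k_na_n^2}{\log(n/k_n)}.$$

*(a) If $\xi>2$, then $\hat D_{\phi,n}\to D_\phi(P\|Q)$ in probability for all $P\ll Q\ll\lambda$ and $\phi\in\Phi$.*

*(b) If $\liminf k_na_n^2/\log(n^2/k_n)>2$, the estimate is Φ-consistent at every $Q\ll\lambda$.*

*(c) If $\xi\le2/\rho$, the estimate breaks down at every $Q\ll\lambda$.*

*In particular, when $\rho=1$, the conclusion of (a) holds if and only if $\xi>2$.*

The constant 2 is familiar from the oscillations of the uniform quantile process (Mason, 1984). In several dimensions we obtain it from a version of the beta law for block probabilities (Tukey, 1947).

Put $\varepsilon=\sqrt{\log(n/k)/k}$. The *history* of a nonrandom pruned tree consists of the indices and values of the points that define its cuts, together with the assignment of all indices to its leaves.

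**LEMMA 7.** *Given the history of a pruned tree, the subtrees grown from its leaves are independent. Let $t$ be one of these leaves, with $N_t\ge k\log n$, and let $s$ be a leaf of the full tree below $t$. Then*
$$\mathbb P\Big(\frac{Q(U_s)}{Q(U_t)}>(1+x\varepsilon)\frac{N_s}{N_t}\ \Big|\ \text{history}\Big)=\Big(\frac nk\Big)^{-(1+o(1))x^2N_s/(2k)},$$
*uniformly in $s$, $t$, the history, and $x$ in a compact subset of $(0,\infty)$. (Proof in Appendix B.)*

*Proof of Theorem 2:* The scheme shrinks by Lemma 4. In (a) and (b) we have $\log n=O(ka^2)$, so (2) gives the left inequality of (6) for a suitable $K$. For the right inequality, apply Lemma 7 with $t$ the root. There are at most $n/k$ leaves, so
$$\mathbb P\big(\max_AQ(A)/Q_n(A)>1+x\varepsilon\big)\le(n/k)^{1-(1+o(1))x^2/2}.\tag{8}$$
In (a), choose $2<x^2<\xi$, and (8) tends to zero. In (b), choose $x^2=(2+\eta)\log(n^2/k)/\log(n/k)$ with $\eta>0$ small. This is bounded by (3), and it makes (8) summable. In both cases $x\varepsilon\le\theta a$ eventually, for some $\theta<1$, and Lemma 5 applies.

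For (c), work along a subsequence on which $a\le(\sqrt{2/\rho}+o(1))\varepsilon$. Fix a slab $G=\{z<x(1)\le z'\}$ of mass $q>0$, and suppose that $f=r\ge2$ on $G$. Choose $x$ with
$$(1-1/r)\sqrt{2/\rho}<x<\sqrt{2/\rho}.\tag{9}$$

Prune each path at its first node $t$ with $N_t\le4k\log n$. These nodes have $N_t>k\log n$, so (2) gives
$$Q(U_t)=\frac{N_t}n\big(1+O(k^{-1/2})\big)=\frac{N_t}n\big(1+o(\varepsilon)\big).$$
Pruning removes $O(\log\log n)$ cuts from each path, so the pruned partition still shrinks by Lemma 4. Almost surely, its cells inside $G$ eventually have total mass at least $q/2$. Their number is then at least $qn/(16k\log n)=(n/k)^{1-o(1)}$.

Below each of these nodes, fix one leaf with at most $(\rho+o(1))k$ points. The corresponding events of Lemma 7 are conditionally independent. Each has probability at least $(n/k)^{-\rho x^2/2-o(1)}$, and $\rho x^2/2<1$. Hence, with probability tending to one, some leaf $A\subset G$ satisfies
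$$Q(A)/Q_n(A)\ge1+(x-o(1))\varepsilon.$$

Select such a leaf using only the $Y_i$. Since $k\varepsilon^2\to\infty$, Chebyshev's inequality gives $P_n(A)\ge rQ(A)(1-o(\varepsilon))$ with probability tending to one. Then, by (9),
$$\hat r_A-r\ge rx\varepsilon-(r-1)a-o(\varepsilon)\ge1/n$$
for large $n$. These probability bounds do not depend on the values of $f$ outside $G$.

Now choose consecutive slabs recursively. Given $n_{j-1}$, take $G_j$ of mass $n_{j-1}^{-4}$ and $r=j+1$. Then take $n_j\ge2n_{j-1}$ so large that the last display holds with probability at least $1-2^{-j}$. Lemma 6 proves (c). □

## 7. Tree-Structured Partition Schemes

### 7.1. Arbitrary Splitting Rules

A *hyperplane tree scheme*, as in Silva and Narayanan (2010, Section 8.2), uses a rule $\Psi(U,Q_n)$ to propose a halfspace for each cell $U$. The cell is split if both parts contain more than $k_n$ sample points. Otherwise it becomes a leaf.

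**THEOREM 3.** *Assume (3), and put $\zeta=\liminf a_nk_n/\sqrt{n\log n}$.*

*(a) If $\zeta>0$, every scheme with convex cells, and in particular every hyperplane tree scheme, gives an estimate that is Φ-consistent from below at each $Q\ll\lambda$ under which the scheme shrinks.*

*(b) If $\zeta=0$ and $d\ge2$, there is a hyperplane tree scheme that shrinks under every $Q\ll\lambda$, and whose estimate breaks down at some $Q$ with a bounded density.*

No critical constant appears here. The reason is that in a shrinking partition a cell can touch only a vanishing fraction of the $n/k_n$ possible cells.

**LEMMA 8.** *Let Π have convex cells and shrink under $Q\ll\lambda$. If $k_n/\sqrt{n\log n}\to\infty$, then almost surely*
$$\max_A|Q(A)/Q_n(A)-1|=o\big(\sqrt{n\log n}/k_n\big).$$

*Proof:* The sample is almost surely in general position, so each cell has nonempty interior once $k>d$. Call two distinct cells neighbors if their closures meet. For each neighbor $B$ of $A$, choose a closed halfspace $H_B\supset A$ whose interior misses $B$. Then
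$$\bigcap_B\operatorname{int}H_B\subset A\subset\bigcap_BH_B.$$
To see the first inclusion, note that the set on the left is connected and meets $A$. It is covered by two disjoint closed sets: the closure of $A$, and the closure of the union of the other cells that are not neighbors of $A$. It therefore misses the second of these, and so lies in $A$.

The two intersections have the same $Q$-mass. Let $F_n$ be one plus the largest number of neighbors of a cell. Applying (2) to both intersections gives
$$\max_A\big|\sqrt{Q(A)/Q_n(A)}-1\big|\le2\sqrt{(d+5)F_n\log n/k}.\tag{10}$$
As $F_n\le n/k$, the right side tends to zero. Thus every cell eventually has $Q$-mass at least $k/(2n)$.

A neighbor of $A$ has diameter greater than γ or lies within distance γ of $\partial A$. With (1), this yields
$$\limsup_n\frac{kF_n}{2n}\le\sup_{C\text{ convex}}Q\{x:\operatorname{dist}(x,\partial C)\le\gamma\}.$$
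Inside a fixed ball, the set in braces has volume $O(\gamma)$ uniformly in $C$. Since $Q\ll\lambda$, the supremum tends to zero with γ (compare Ranga Rao, 1962). Hence $F_n=o(n/k)$, and (10) proves the lemma. □

*Proof of Theorem 3:* If $\zeta>0$, then $k/\sqrt{n\log n}\to\infty$ because $a\to0$. Also $ka^2/\log n\to\infty$. Lemmas 8 and 5(iii) give (a). Part (b) is proved in Appendix C. □

### 7.2. The χ² and Power Divergences

The exponent $1/2$ for the critical mass is already forced by a standard divergence. For $\alpha>1$ let $\phi_\alpha(t)=t^\alpha-1-\alpha(t-1)$. The case $\alpha=2$ is χ², and $D_{\phi_\alpha}$ determines the Rényi divergence of order α.

**THEOREM 4.** *Assume (3), and fix $\alpha>1$.*

*(a) If $k_n/\sqrt{n\log n}\to\infty$, then $\hat D_{\phi_\alpha,n}\to D_{\phi_\alpha}(P\|Q)$ almost surely, for all $P\ll Q\ll\lambda$ and every scheme with convex cells that shrinks under $Q$.*

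*(b) If $\liminf k_n/\sqrt n=0$ and $d\ge2$, there are a hyperplane tree scheme that shrinks under every $Q\ll\lambda$, and a pair $P\ll Q$ with bounded densities and $D_{\phi_\alpha}(P\|Q)<\infty$, such that $\hat D_{\phi_\alpha,n}\to\infty$ almost surely along a nonrandom subsequence.*

*Proof:* In (a), Lemma 8 and (4) give $\hat r_A\le4r_A+2$ for all cells and large $n$. This implies (5) for $\phi_\alpha$, and Lemma 3 applies. Part (b) is proved in Appendix C.4. □

## 8. Final Remarks

The smoothing needed for all φ-divergences is of order $\sqrt{\log n/k_n}$ on statistically equivalent blocks, and of order $\sqrt{n\log n}/k_n$ on general hyperplane trees. The ratio of the two is the square root of $n/k_n$, the bound on the number of faces of a leaf.

The function φ of Lemma 6 depends on the design and has very rapidly increasing slopes. Theorems 1 to 3 are therefore exact for the whole family Φ, and make no claim of necessity for the KL divergence alone. Two gaps remain, neither of which affects the exponents: a constant factor for almost sure convergence in Theorem 2, and a factor $\sqrt{\log n}$ in Theorem 4.

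## A. Proof of Lemma 5(iii)

Convergence follows from part (i). By the hypothesis and (4), almost surely there is $\eta=\eta_n=o(a)$ such that, for large $n$, every union $S$ of cells satisfies
$$|Q_n(S)-Q(S)|\le\eta Q(S),\qquad|P_n(S)-P(S)|\le\eta\,(P(S)+Q(S)).$$

Every nonnegative $\phi\in\Phi$ is a mixture, with nonnegative weights, of the functions $(t-\gamma)_+$ with $\gamma\ge1$ and $(\gamma-t)_+$ with $0<\gamma\le1$. It suffices to treat these, uniformly in γ. Denote their divergences by $E(\gamma)$. The two definitions agree at $\gamma=1$, the function $E$ is 1-Lipschitz, and $E(1)>0$ because $P\ne Q$.

The corresponding estimate is the maximum over $S$ of $\pm(P_n^*(S)-\gamma Q_n(S))$, with the upper sign for the first family. We have
$$P_n^*(S)-\gamma Q_n(S)=(1-a)\big(P(S)-\gamma Q(S)\big)-a(\gamma-1)Q(S)+e_S,$$
where
$$|e_S|\le\eta\big(P(S)+(\gamma+2)Q(S)\big)=\eta\big(P(S)-\gamma Q(S)\big)+2(\gamma+1)\eta\,Q(S).$$
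Since $\pm(P(S)-\gamma Q(S))\le E(\gamma)$, it follows for large $n$ that
$$\pm\big(P_n^*(S)-\gamma Q_n(S)\big)\le(1-a+\eta)E(\gamma)+\big[2(\gamma+1)\eta-a|\gamma-1|\big]Q(S).$$

Put $e=E(1)/2$. For $|\gamma-1|\ge e$, the bracket is negative for large $n$, uniformly in γ. For $|\gamma-1|<e$, we have $E(\gamma)\ge e$, and the bracket is at most $6\eta\le(a-\eta)e$ for large $n$. In both cases the right side is at most $E(\gamma)$. □

## B. Proof of Lemma 7

Almost surely there are no ties in any coordinate. Call a sample point *free* if it has not yet defined a cut. Once the other points are fixed, the history restricts each free point only to lie in its assigned cell. Given the history, the free points are therefore independent, with law $Q(\cdot\mid U_t)$ in the cell $U_t$. This proves the first assertion.

A point of $U_t$ that is not free is the largest point of $U_t$ in some coordinate. So $U_t$ contains $\nu\in[N_t-d,N_t]$ free points.

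Let $W(i,\nu)\sim\mathrm{Beta}(i,\nu+1-i)$ denote the $i$-th smallest of ν independent uniform variables. Let $u$ be a child of $t$. Transform the cut coordinate by its distribution function under $Q(\cdot\mid U_t)$, or by one minus that function if $u$ is the upper child. Between $N_u-d$ and $N_u$ of the free points go to $u$, so
$$W(N_u-d,\nu)\le Q(U_u)/Q(U_t)\le W(N_u+1,\nu).\tag{11}$$

Let $t=t_0,t_1,\dots,t_g=s$ be the path to $s$. By Definition 3, $g=O(\log n)$. Put
$$b_i^\pm=N_{t_i}+1\pm(d+1)i.$$
The beta law increases stochastically in its first parameter and decreases in its second. So (11) shows that, given the past, $Q(U_{t_i})/Q(U_{t_{i-1}})$ lies stochastically between
$$\mathrm{Beta}(b_i^-,\,b_{i-1}^--b_i^-)\quad\text{and}\quad\mathrm{Beta}(b_i^+,\,b_{i-1}^+-b_i^+).$$
All parameters are positive for large $n$, since every node holds at least $k\ge n^\delta$ points.

These bounds are nonrandom. The product of the ratios is therefore bounded stochastically by products of independent beta variables. The product of independent $\mathrm{Beta}(u,v)$ and $\mathrm{Beta}(u+v,w)$ variables is $\mathrm{Beta}(u,v+w)$. Hence $Q(U_s)/Q(U_t)$ lies stochastically between $W(b_g^-,N_t)$ and $W(b_g^+,N_t)$, where $b_g^\pm=N_s+O(\log n)$.

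Finally, let $w=(1+x\varepsilon)N_s/N_t$, which tends to zero, and let $\mu=N_tw$. Then
$$\mathbb P\big(W(b_g^\pm,N_t)>w\big)=\mathbb P\big(\mathrm{Bin}(N_t,w)\le b_g^\pm-1\big).$$
Since $\log n=o(k\varepsilon)$, we have $b_g^\pm-1=(1-y)\mu$ with $y=(1+o(1))x\varepsilon$. Lemma 2(ii) gives the result. □

## C. The Counterexamples

### C.1. Necklaces

A *necklace* is a finite sequence of disjoint unit cubes, called *beads*. For $d\ge2$ we center the $i$-th bead at $\Lambda(i,i^2,0,\dots,0)$, up to a common translation. A line strictly separates any run of consecutive points $(i,i^2)$ from the others. So, for large Λ, every run of consecutive beads lies in a closed halfspace that misses the rest of the necklace. This is the convex-position device commonly used to show that convex sets have infinite VC dimension.

We construct necklaces $G_j$ and sample sizes $n_j\ge2n_{j-1}$ recursively, with $n_0=2$. The necklace $G_j$ lies in $\{x(1)>z_j\}$, where $z_j\ge j$ is to the right of all earlier necklaces. The measure $Q$ is uniform on each bead and satisfies $Q(G_j)\le n_{j-1}^{-4}$. Its remaining mass, at least $14/15$, is uniform on $[-1,0]^d$. Thus $Q$ has a bounded density. Whatever is chosen later, the necklaces after $G_j$ contain none of $Y_1,\dots,Y_{n_j}$ with probability at least $1-2n_j^{-3}$.

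The schemes share the following structure.

- The *default* partition is the cyclic median tree of height $h_n=\lceil\log\log n\rceil$. It is used when $n\notin\{n_j\}$.
- At $n=n_j$, we first cut at $x(1)=z_j$. We grow the median tree of height $h_n$ on the left, and divide the right side as specified below. If the left side has fewer than $n/2$ points, or any cell has at most $k_n$ points, we use the default instead.
- For small $n$, and on samples with ties, we use the trivial partition.

These schemes have critical mass $k_n$. By Lemma 4 they shrink under every distribution with a density. Under the measure $Q$ above, the left side meets its requirements with probability tending to one as $n_j\to\infty$.

### C.2. An Undersampled Cell

For Theorem 1(b) put $b_n=c_n/\log n$, and for Theorem 3(b) put $b_n=n/k$. Let $B_n=\min(b_n,k/\log n)$, which tends to infinity. In either case the hypothesis and $a\to0$ give a subsequence along which $ka^2/\log n=o(B_n)$. Along it, define
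$$m=\Big\lceil\sqrt{B_n(1+ka^2/\log n)}\Big\rceil,\qquad L=\lceil n^{\delta/2}\rceil,\qquad\mu=\frac{3k}{2m},\qquad y=\sqrt{\frac{\log L}{\mu}}.$$
Then
$$m=o(b_n),\qquad\mu/\log n\to\infty,\qquad y\to0,\qquad a=o(y),\qquad ky^2\to\infty.\tag{12}$$

Take $m$ groups of $L$ *light* beads, each bead of mass $\mu/n$. Their total mass $3kL/(2n)$ tends to zero. In each group, select the bead with the fewest $Y_i$, breaking ties by position. Let $A$ be the union of the selected beads, so that $nQ(A)=3k/2$.

**PROPOSITION 1.** *Let $f=r$ on the light beads, with $r\ge2$ fixed. With probability tending to one, every light bead holds more than $2\mu/3$ points, and*
$$k<nQ_n(A)\le(1-y)\,3k/2,\qquad\hat r_A\ge r+1/n.$$

*Proof:* The first assertion follows from Lemma 2(i), because there are at most $n^2$ light beads and $\mu/\log n\to\infty$. It implies $nQ_n(A)>k$.

By Lemma 2(ii), a light bead holds at most $(1-y)\mu$ points with probability $L^{-1/2+o(1)}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence the probability that all counts in a group exceed $(1-y)\mu$ is at most the product of the individual probabilities, which is at most $\exp(-L^{1/2+o(1)})$. A union bound over the $m\le n$ groups gives the upper bound on $nQ_n(A)$.

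Given the $Y_i$, the count $nP_n(A)$ is binomial with mean $3rk/2$. By (12) and Chebyshev's inequality, it is at least $(1-y/4)\,3rk/2$ with probability tending to one. Then, for large $n$,
$$\hat r_A\ge r\,\frac{(1-a)(1-y/4)}{1-y}\ge r(1+y/2)\ge r+1/n.\qquad\square$$

The probabilities in this proposition depend only on $n$, $r$, the design and the masses of the light beads. They are unaffected by later stages of the construction.

### C.3. Proofs of Theorems 1(b) and 3(b)

*Proof of Theorem 1(b):* Let $G_j$ consist of the light beads for $n=n_j$, and take $r=j+1$. Divide the right side into $A$ and its complement. On the event of Proposition 1, both cells have more than $k$ points.

Choose $n_j$ so far along the subsequence that $Q(G_j)\le n_{j-1}^{-4}$, and that with probability at least $1-2^{-j}$ this event holds and the default is not used. Lemma 6 gives breakdown.

There are $L^m$ possible sets $A$, and the median trees have $O(\log n)$ cuts. So $\mathcal M(\mathcal A_n)+\log\Delta_n^*(\mathcal A_n)$ is $O(m\log n+\log^2n)$ at $n=n_j$, and $O(\log^2n)$ otherwise. By (12), it is $o(c_n)$. □

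*Proof of Theorem 3(b):* Arrange the groups consecutively. Put a *heavy* bead of mass $2k/n$ between successive groups and at both ends. Since $m=o(n/k)$, the mass of the necklace still tends to zero. By Lemma 2(i), all heavy beads hold more than $k$ points with probability tending to one.

The unselected beads form $m+1$ runs, each containing a heavy bead. Starting from $\{x(1)\ge z_j\}$, cut off these runs one at a time by halfspaces, and make each removed piece a leaf. Each such leaf holds more than $k$ points.

The last leaf $A'$ contains $A$. The rest of the support of $Q$ meets $A'$ only in later necklaces. When those contain no $Y_i$, we have $Q_n(A')=Q_n(A)>k/n$ and $P_n(A')\ge P_n(A)$, so $\hat r_{A'}\ge\hat r_A$. Choose $n_j$ as in the previous proof and apply Lemma 6.

It remains to express the scheme through a splitting rule. For distinct sample points, $Q_n$ determines $n$ and the whole tree, and distinct nodes have distinct cells. Let $\Psi(U,Q_n)$ be the prescribed halfspace at an internal node, and a halfspace containing the whole sample at a leaf. All leaves hold more than $k$ points, so the stopping rule of Section 7.1 produces exactly this tree. □

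**Remark 1.** The leaf $A'$ holds at most $2k_n$ points, so the stopping rule forbids any further split of it. The other leaves can be refined at will without affecting the conclusion.

### C.4. Proof of Theorem 4(b)

Work along a subsequence with $k=o(\sqrt n)$, and put $m=\lfloor\sqrt n\rfloor$. The necklace $G_j$ has $m$ light beads of mass $1/n$ and one *anchor* bead of mass $3k/(2n)$. These alternate with heavy beads of mass $2k/n$, with a heavy bead at each end. The total mass is $O(mk/n)=o(1)$.

Select the anchor and all light beads that contain no $Y_i$. Every maximal run of unselected beads contains a heavy bead. Cut off these runs as in C.3, leaving a leaf $A'$.

On the light beads of $G_j$ put $f=v_j$, where
$$v_j^\alpha=2^{-j-1}n/m,$$
and take $n=n_j$ so large that $v_j\ge1$. These beads contribute $2^{-j-1}$ to $\int f^\alpha dQ$, and at most $2^{-j-1}$ to $\int f\,dQ$. Let $f$ be the normalizing constant off all light beads. Then $P$ has a bounded density and $D_{\phi_\alpha}(P\|Q)<\infty$.

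The number of empty light beads has mean $(e^{-1}+o(1))m$. Its variance is at most $m$, since the indicators are negatively correlated. Thus, with probability tending to one as $n_j\to\infty$, uniformly in later choices:

- at least $m/4$ light beads are selected;
- each heavy bead holds more than $k$ points;
- $k<nQ_n(A')\le2k$ and $nP_n(A')\ge v_jm/8$;
- the default partition is not used.

On this event, once $a\le1/2$,
$$1+\hat D_{\phi_\alpha,n}=\sum_AP_n^*(A)^\alpha Q_n(A)^{1-\alpha}\ge\Big(\frac{v_jm}{16n}\Big)^\alpha\Big(\frac{2k}n\Big)^{1-\alpha}=\frac{2^{-j-1}}{16^\alpha}\Big(\frac m{2k}\Big)^{\alpha-1}.$$
Since $m/k\to\infty$, we can choose $n_j$ so that $Q(G_j)\le n_{j-1}^{-4}$, the right side exceeds $j$, and the event has probability at least $1-2^{-j}$. The Borel-Cantelli lemma completes the proof. □
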